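# Solving the LP Relaxation of Dense Graphical Models in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dense graphical models with arbitrary pairwise costs are usually handled by dual block-coordinate ascent, since solving their linear programming (LP) relaxation is considered too expensive. Such methods have cheap iterations, but may stop far from the optimum. We show that on dense graphs the global optimum costs asymptotically little more than one such iteration. Consider a model with $n$ nodes, a fixed number of labels, pairwise costs in $[0,1]$ and arbitrary unary costs. Our randomized algorithm finds a feasible primal solution and a reparametrization with *total* duality gap at most $\eta$ in time $n^{2+o(1)}/\eta$. For constant $\eta$ this is almost linear in the size of a fully connected model, whereas the earlier general bounds known to us are at least cubic. It follows that, for bounded integer costs, the optimal energy in every tractable finite-valued class of pairwise models can be computed in time $n^{2+o(1)}$.

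## 1 Introduction

Fully and densely connected graphical models are used in segmentation [1] and object pose estimation [2]. Without special structure in the potentials, even reading such a model takes time quadratic in the number $n$ of nodes. A solver can therefore afford only a few passes over the edges.

The LP relaxation of maximum a posteriori (MAP) inference gives lower bounds for all models and is exact for every tractable finite-valued class [3]. However, it is as hard as general linear programming [4]. This led Tourani et al. [5] to design MPLP++, a block-coordinate ascent (BCA) method that performs very well on dense graphs. Like its predecessors, it gives up global optimality in exchange for speed.

We ask whether this exchange is necessary. In terms of the growth of the running time with $n$, it is not.

**Contribution.** We solve the relaxation up to an additive error $\eta$ in time $n^{2+o(1)}/\eta$, on any graph (Theorem 1). On a complete graph, $\eta=1$ is an error of order $1/n^2$ per edge. In this case the exponent is optimal, since the input has size $\Theta(n^2)$.

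The algorithm rests on four observations.

1. After an MPLP++ iteration, the remaining duality gap is described, up to a constant factor, by a directed cut problem with only $O(n)$ side constraints.
2. There is a fixed metric in which about $n$ accelerated gradient steps make constant relative progress on this problem.
3. Because the graph is simple, this metric needs to be stiff only on large clusters of vertices. Its linear systems can then be solved in time $n^{1+o(1)}$.
4. A small friction term allows the gradient to be updated lazily. On average, an edge is inspected only polylogarithmically often.

The result is theoretical. Its constants are exponential in the number of labels, it calls an almost-linear-time flow solver, and we report no experiments. Proofs are collected in the appendix.

## 2 Related Work

The relaxation and its dual are reviewed in [6]. Its BCA solvers include TRW-S [7], MPLP [8] and MPLP++ [5], and are compared in [9]. Voráček and Werner [10] prove that several methods of this kind converge to a fixed point, which need not be optimal.

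For globally convergent methods, consider a complete graph, a fixed label set and $\eta=1$.

- Smoothing with acceleration [11] takes $\tilde O(n^4)$ time.
- Accelerated variance reduction [12], applied to the sum over edges, takes $\tilde O(n^{3.5})$.
- Accelerated message passing [13] has a bound of $\tilde O(|\mathcal E|^{9/2})$ updates.
- The LP has rank $\Theta(n^2)$. Path following [14] therefore makes $\tilde O(n)$ iterations of at least quadratic cost each. Solvers running in matrix multiplication time [15] give no better than $n^4$.

Almost-linear time is known when the relaxation reduces to a single-commodity flow [16], as it does for two labels. For multicommodity flow, which also couples several graph problems, van den Brand and Zhang [17] obtain high accuracy in time $\tilde O(n^{\omega+1/2})$ on dense graphs, where $\omega$ is the matrix multiplication exponent.

We use several existing ideas. The handshake update comes from [18, 5]. Lee, Rao and Srivastava [19] used acceleration in a fixed Laplacian metric for undirected flows. Detecting changed edges by expander decomposition comes from [20], and paying for lazy updates in a local $\ell_1$ norm comes from [16]. Our iteration modifies a standard accelerated scheme [21], and our linear solver uses recursive preconditioning in the style of [22].

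## 3 Preliminaries

**Notation.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple graph with $n$ nodes, and let $\mathcal Y$ be a set of $k\ge2$ labels. The energy of a labeling $y$ is
$$E(y)=\sum_{u}\theta_u(y_u)+\sum_{uv\in\mathcal E}\theta_{uv}(y_u,y_v),\qquad \theta_u(s)\in\mathbb R,\quad \theta_{uv}(s,s')\in[0,1].$$
The relaxation minimizes $\langle\theta,\mu\rangle$ over distributions $\mu_u$ on $\mathcal Y$ and $\mu_{uv}$ on $\mathcal Y^2$, where $\mu_{uv}$ has marginals $\mu_u$ and $\mu_v$.

We treat $k$ as a constant and assume $1/\mathrm{poly}(n)\le\eta\le1$. Time counts arithmetic operations, and $\tilde O$ hides powers of $\log n$. Randomized statements hold with probability $1-1/\mathrm{poly}(n)$.

**Dual Problem.** A reparametrization $\phi$ defines the costs
$$\theta^\phi_u(s)=\theta_u(s)+\sum_v\phi_{v\to u}(s),\qquad \theta^\phi_{uv}(s,s')=\theta_{uv}(s,s')-\phi_{v\to u}(s)-\phi_{u\to v}(s').$$
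It preserves the cost of every feasible $\mu$. The dual problem maximizes the lower bound $D(\phi)=\sum_u\min\theta_u^\phi+\sum_{uv}\min\theta^\phi_{uv}$.

An MPLP++ iteration applies the handshake update to every edge. It takes time $O(n^2)$ and does not decrease $D$. Afterwards, every row and every column of each $\theta_{uv}^\phi$ has minimum zero [5, 9]. We call such a $\phi$ *normalized*.

**Algorithmic Tools.** For an arc $a=(i,j)$ of a directed graph, write $z_a(x)=x_i-x_j$. We use three known results.

**(T1) Clusters.** Any set of arcs with weights $\omega_a\in[1/\mathrm{poly}(n),\mathrm{poly}(n)]$ can be partitioned in near-linear time into *clusters* $C$ with weights $\omega_C$, as follows. For $a\in C$ we have $\omega_C/2<\omega_a\le\omega_C$. Each vertex lies in at most $\chi=\tilde O(1)$ clusters. The seminorm $\|x\|_C=\min_\kappa\sum_i\deg_C(i)|x_i-\kappa|$ satisfies
$$\sum_{a\in C}\omega_a|z_a(x)|\ \le\ \omega_C\|x\|_C\ \le\ \chi\sum_{a\in C}\omega_a|z_a(x)|.\tag{1}$$
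To obtain this, bucket the weights by powers of two and ignore directions. In each bucket, apply expander decomposition [23] with inverse polylogarithmic conductance, and repeat on the cut edges. The upper bound in (1) follows by integrating the conductance inequality over the level sets of $x$. We write $|C|$ for the number of *vertices* of $C$.

**(T2) Convex flows** [16]. Consider a graph with $m$ edges whose costs are convex and piecewise quadratic, with $O(1)$ pieces and polynomially bounded data. A minimum-cost circulation can be found up to inverse polynomial error in time $m^{1+o(1)}$.

**(T3) Row sampling** [24]. A Gram matrix of dimension $d$ is spectrally approximated within a factor $2$ by $\tilde O(d)$ of its defining rows, suitably rescaled. Finding them takes near-linear time and $\tilde O(1)$ linear solves with the matrix.

## 4 Dual Ascent on the Residual Network

A BCA update changes the messages of one edge. We change the messages of all edges together, along a flow in the following network. Put $N=2^kn$ and $\eta'=\eta/(2\cdot4^k)$.

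**Definition 1.** Let $\phi$ be normalized, and let $\bar\theta_u=\theta_u^\phi-\min\theta_u^\phi$. The *residual network* has the $N$ vertices $(u,S)$ with $u\in\mathcal V$ and $S\subseteq\mathcal Y$. It has three kinds of arcs $a$, with capacities $c_a$:

- *Pairwise arcs* $(u,S)\to(v,T)$, for $uv\in\mathcal E$ and proper nonempty $S,T$, of capacity $4^{-k}\min_{s\in S,\,s'\notin T}\theta^\phi_{uv}(s,s')$.
- *Unary arcs* $(u,\{s\})\to(v,\emptyset)$, for all $u,v,s$, of capacity $\min\{1,\bar\theta_u(s)/(2n)\}$.
- *Sign arcs* $(v,\emptyset)\to(u,\{s\})$, for all $u,v,s$, of capacity $1$.

Arcs of capacity below $\eta'/N^2$ are deleted. The *residual function* is
$$R(x)=\sum_a c_a\,z_a(x)_+,\qquad x\in\mathbb R^N.$$

Let $\mathcal W$ be the affine space of vectors of the form $x_{u,S}=\sum_{s\in S}\mu_u(s)$, where each $\mu_u\in\mathbb R^{\mathcal Y}$ sums to one. Put $Q=[0,1]^N$ and $X=\mathcal W\cap Q$. Points of $X$ correspond to choices of node marginals. A *multiplier* is an affine function on $\mathbb R^N$ that vanishes on $\mathcal W$.

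**Proposition 1.** *All capacities are at most one, and the following operations take time $O(n^2)$.*

*(a) Given $x\in X$, find a feasible $\mu$ with $\langle\theta,\mu\rangle-D(\phi)\le4^k(R(x)+\eta')$.*

*(b) Given $0\le\xi\le c$ with $\sum_a\xi_az_a(x)\ge\Delta$ for all $x\in X$, increase the dual bound by at least $\Delta$.*

A constant-factor primal-dual approximation of $\min_XR$ therefore removes a constant fraction of the duality gap. We compute one in *phases*, each of which tries to halve an upper bound $g$ on $\min_XR$.

**Algorithm 1.** Start with $\phi=0$.

1. Perform one MPLP++ iteration, build the residual network, and set $g=2N^2$.
2. Run phases until $g\le\eta'$ or until a phase certifies that $\min_XR=\Omega(g)$.
3. In the first case, return $\phi$ and the solution from Proposition 1(a).
4. In the second case, convert the certificate into a flow, apply Proposition 1(b), and go to step 1.

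## 5 Theoretical Analysis

**Theorem 1.** *Algorithm 1 returns a feasible $\mu$ and a reparametrization $\phi$ with $\langle\theta,\mu\rangle-D(\phi)\le\eta$ in time $n^{2+o(1)}/\eta$.*

**Corollary 1.** *Suppose that all costs are integers, the pairwise costs lie in $[0,U]$ with $1\le U\le\mathrm{poly}(n)$, and the relaxation is tight. Then the optimal energy can be computed in time $Un^{2+o(1)}$.*

Thapper and Živný [3] proved that a finite-valued class of cost functions is either NP-hard or has a tight relaxation on all instances. Corollary 1 covers every pairwise class of the second kind, whether or not it reduces to graph cuts.

### 5.1 Analysis of a Phase

Let $L$ be a sufficiently large constant multiple of $\log N$. At level $g\le2N^2$ we use
$$\beta=4^{-k-5},\qquad A=\frac{36\chi}{\beta},\qquad \gamma=\frac1{96\chi L},\qquad \tau=\frac{\beta g}{5N^2L}.$$

**Definition 2.** A *state of level $g$* consists of a point $x_0\in X$, weights $p_a\in(0,1]$ and a multiplier $Y$ such that, with $\delta_a=\tau/(12p_a)$,
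$$\sum_ac_a\,(z_a(x_0)+\delta_a)_+\le g,\tag{2}$$
$$\sum_ap_a|z_a(x)|\le g+R(x)+Y(x)\qquad\text{for all }x\in Q.\tag{3}$$

Condition (2) says that arcs of small weight have a large margin at $x_0$. Condition (3) says that arcs of large weight are, on the whole, nearly tight at every good point. Any $x_0\in X$, with $p\equiv1$ and $Y=0$, is a state of level $2N^2$.

**Metric.** Apply (T1) to the weights $p$. Put $\rho=AN/g$ and, for $a\in C$,
$$\lambda_a=\lambda_C=\min\{Ap_C/\tau,\ \rho|C|\}.$$
Define a positive definite matrix $M$ by
$$\|x\|_M^2=\rho\|x\|_2^2+\sum_C\min_\kappa\sum_{i\in C}\big(2\lambda_C\deg_C(i)+\rho\big)(x_i-\kappa)^2 .$$
It satisfies $\sum_a\lambda_az_a(x)^2\le\|x\|_M^2$. Let $\Pi$ be the projection onto $\mathcal W$ in this norm.

**Smoothing.** For $0<\xi<c_a$, let
$$b_a(\xi)=-\tau\log\frac{\xi}{c_a}-\tau\log\Big(1-\frac{\xi}{c_a}\Big)+\frac{\xi^2}{2\lambda_a},\qquad h_a(z)=\max_\xi\,[\xi z-b_a(\xi)].$$
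Put $\ell_a(r)=\sqrt{\tau h_a''(r)}$. A phase works with the objective
$$\Phi(x)=\sum_ah_a(z_a(x))+P(x),\qquad P(x)=\tfrac12\|x-\Pi x\|_M^2 .$$

**Iteration.** Let $K$ be the least positive integer for which $\sigma=1/(\beta K)$ satisfies
$$\sigma^2\le\frac{\min\{g^2/N^2,\ \tau\}}{32\chi A}.\tag{4}$$
For $g>\eta'$ this gives $K=\tilde O(n/\eta)$.

Each arc stores a *reference value* $r_a$, which may be out of date. At step $t$, the schedule of Section 6 supplies these values and a seminorm $F_t$, called the *friction*. Starting from $w_0=x_0$, perform for $t=0,\dots,K-1$:
$$y_t=(1-\sigma)x_t+\sigma w_t,\qquad \xi_{t,a}=h_a'(r_a),\qquad Y_t(x)=\langle\nabla P(y_t),x-\Pi y_t\rangle,$$
$$w_{t+1}=\arg\min_{w\in Q}\Big[\sum_a\xi_{t,a}z_a(w)+Y_t(w)+6\gamma F_t(w-x_t)+2\sigma\|w-w_t\|_M^2\Big],\tag{5}$$
$$d_t=w_{t+1}-x_t,\qquad x_{t+1}=x_t+\sigma d_t .$$
Since $\nabla P(y)=M(y-\Pi y)$, each $Y_t$ is a multiplier.

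**Output.** Let $\bar\xi$, $\bar Y$ and $\bar x$ be the averages of $\xi_t$, $Y_t$ and $\Pi y_t$ over the steps. Put
$$p'=\bar\xi/6,\qquad Y'=(\bar Y+\beta Y)/3,\qquad \hat x=(\bar x+\beta x_0)/(1+\beta).$$
Obtain $x'\in X$ from $\hat x\in\mathcal W$ by setting negative node marginals to zero and renormalizing.

**Proposition 2.** *The triple $(x',p',Y')$ satisfies (3) at level $g/2$. Either it also satisfies (2) at that level, or $R+Y'\ge\beta g$ on $Q$.*

Condition (2) can be tested in one pass over the arcs.

## 6 Edge Schedule

Evaluating all arcs at every step would take cubic time. Instead, we inspect an arc less often the longer its reference value has remained valid. Between inspections, arcs are monitored through their endpoints.

To *reset* an arc at step $t$ means to set $r_a=z_a(y_t)$ and $t_a=t$. All arcs are reset at step $0$. Let $J$ be the largest power of two not exceeding $1/(12\chi\sigma)$. By (4), $J\ge1$.

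Arcs are kept in *groups*. A group created at step $t_0$ with *lifetime* $2^j$ is alive during steps $t_0,\dots,t_0+2^j-1$. At creation, it is clustered by (T1) with weights $\ell_a(r_a)$. These clusters remain fixed even if arcs later leave the group. The friction is
$$F_t(x)=\sum_{C\text{ in a live group}}\omega_C\|x\|_C .$$
At step $t$, vertex $i$ of such a cluster has the *clock* value
$$2\sigma\omega_C\sum_{l=t_0}^{t-1}|d_{l,i}-\kappa_C(d_l)|,$$
where $\kappa_C(d)$ is a weighted median attaining $\|d\|_C$.

**Algorithm 2** (executed at step $t$, once $y_t$ is known).

1. Inspect each arc remaining in a group that has just expired. Reset it unless $\ell_a(r_a)|z_a(x)-r_a|\le\gamma\tau$ for both $x=x_t$ and $x=y_t$.
2. If the clock of a vertex in a live cluster exceeds $\gamma\tau/2$ for the first time, remove its remaining arcs in that cluster from the group and reset them.
3. Give every arc just inspected or reset the largest lifetime $2^j\le\min\{J,t-t_a+1\}$ that divides $t$. Form one new group for each lifetime used.

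At most one group of each lifetime is alive at any step. Hence $F_t$ has $\tilde O(N)$ terms.

**Proposition 3.** *During a phase, Algorithm 2 makes $\tilde O(N^2)$ inspections and resets, and takes time $\tilde O(N^2+KN)$.*

**Proposition 4.** *After $\tilde O(N^2)$ preprocessing per phase, the projection $\Pi y_t$ and the step (5) can each be computed to inverse polynomial accuracy in time $N^{1+o(1)}$.*

## 7 Conclusions and Outlook

For a fixed label set and bounded pairwise costs, a dense model can be brought within a constant of its LP optimum at the cost of $n^{o(1)}$ MPLP++ iterations. The suboptimal fixed points of BCA are therefore not an unavoidable price of scalability in $n$.

Our analysis does not give polynomial dependence on $k$, logarithmic dependence on $1/\eta$, or small parallel depth. Corollary 1 computes the optimal energy, and recovering an optimal labeling within the same time is left open.

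## Appendix: Formal Proofs

### A.1 Additional Notation

Let $B_a(z,r)=h_a(z)-h_a(r)-h_a'(r)(z-r)$, and put $B_t=\sum_aB_a(z_a(x_t),z_a(y_t))$. With the reference values of step $t$, define
$$\|x\|_{(t)}=\sum_a\ell_a(r_a)|z_a(x)|.$$

There are at most $N^2$ arcs. The points $x_t,y_t,w_t$ lie in $Q$, so all arguments of $h_a$ lie in $[-1,1]$. By (2), $c_a\delta_a\le g+1$. Hence $p_a$ and $\lambda_a$, like $c_a$ and $\tau$, are bounded above and below by powers of $n$ that do not depend on the phase.

Until A.5 we assume that the steps are computed exactly.

### A.2 The Residual Network

*Proof of Proposition 1.* Fix an entry $(s,s')$ of $\theta^\phi_{uv}$. Choose zeros $(s,s_1')$ in its row and $(s_1,s')$ in its column. The expression
$$\theta_{uv}(s,s')+\theta_{uv}(s_1,s_1')-\theta_{uv}(s,s_1')-\theta_{uv}(s_1,s')$$
is at most $2$ and is invariant under reparametrization. Therefore $0\le\theta^\phi_{uv}\le2$, and $c_a\le1$.

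(a) Let $\mu_u$ be the marginals given by $x$. By transportation duality, the cheapest coupling on the edge $uv$ has cost
$$\langle\alpha,\mu_u\rangle-\langle\alpha',\mu_v\rangle=\int\big(\mu_u\{\alpha>r\}-\mu_v\{\alpha'>r\}\big)\,dr$$
for some potentials with $\alpha(s)-\alpha'(s')\le\theta^\phi_{uv}(s,s')$.

Split the integral according to the sets $S=\{\alpha>r\}$ and $T=\{\alpha'>r\}$. If $S=\emptyset$ or $T=\mathcal Y$, the integrand is nonpositive. Otherwise $\alpha'(s')\le r<\alpha(s)$ for all $s\in S$ and $s'\notin T$. The corresponding values of $r$ thus have measure at most $\min_{s\in S,s'\notin T}\theta_{uv}^\phi(s,s')$. By normalization, this minimum is zero when $S=\mathcal Y$ or $T=\emptyset$. The coupling cost is therefore at most $4^k$ times the contribution of the pairwise arcs of $uv$ to $R(x)$, before deletions.

Now move the mass of every label with $\bar\theta_u(s)>2n$ to a minimizer of $\bar\theta_u$. This raises the coupling costs by at most $2n$ per unit of mass. That increase, together with the remaining unary costs, is at most $\sum_{u,s}\min\{2n,\bar\theta_u(s)\}\mu_u(s)$. This is twice the contribution of the unary arcs. Deleted arcs contribute at most $\eta'$ in total, which proves (a).

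(b) For each pairwise arc $a=((u,S),(v,T))$, add $\xi_a\mathbf 1_S$ to $\phi_{v\to u}$ and subtract $\xi_a\mathbf 1_T$ from $\phi_{u\to v}$. This lowers the entry $(s,s')$ only if $s\in S$ and $s'\notin T$, and then by at most $4^{-k}\theta^\phi_{uv}(s,s')$. An edge has fewer than $4^k$ arcs, so its costs remain nonnegative.

Let $x^y\in X$ represent a labeling $y$. The new unary costs of $y$ sum to
$$D(\phi)+\sum_u\bar\theta_u(y_u)+\sum_{a\text{ pairwise}}\xi_az_a(x^y)\ \ge\ D(\phi)+\sum_a\xi_az_a(x^y).$$
Indeed, the unary arcs contribute at most $\sum_u\bar\theta_u(y_u)$ to the last sum, and the sign arcs contribute at most zero. Minimizing over $y$ proves (b). ∎

### A.3 Smoothing and Schedule

**Lemma 1.** *Fix an arc and omit its index. Let $z,r\in[-1,1]$, $\xi=h'(r)$, $\ell=\ell(r)$ and $\nu=\ell|z-r|/\tau$. Then:*

*(a) $h''\le\lambda$, $\ \ell\le\xi$ and $\ell|r|\le\tau+\xi^2/\lambda$.*

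*(b) $B(z,r)\ge\frac\tau4\min\{\nu,\nu^2\}$. If $\nu\le\frac12$, then $|h'(z)-\xi|\le2\nu\ell$ and $B(z,r)\le\tau$.*

*(c) $h(z)\le cz_+$, and $h(z)+\tau L\ge qz-q^2/\lambda$ for all $q\in[0,c/2]$.*

*Proof.* Conjugacy gives $r=b'(\xi)$ and $h''(r)=1/b''(\xi)$, that is,
$$r=-\frac\tau\xi+\frac\tau{c-\xi}+\frac\xi\lambda,\qquad \Big(\frac\tau\ell\Big)^2=\frac{\tau^2}{\xi^2}+\frac{\tau^2}{(c-\xi)^2}+\frac\tau\lambda.\tag{6}$$
This proves (a). It also shows that $\ell\ge1/\mathrm{poly}(n)$, as (T1) requires.

Since $|b'''|\le2(b'')^{3/2}/\sqrt\tau$, the function $\tau/\ell(\cdot)$ is $1$-Lipschitz. Hence $h''(z)\ge h''(r)/(1+\nu)^2$, and $h''(z)\le h''(r)/(1-\nu)^2$ when $\nu<1$. Integration gives $B(z,r)\ge\tau(\nu-\log(1+\nu))$ and $|h'(z)-\xi|\le\ell\nu/(1-\nu)$. These imply (b).

The first claim of (c) holds because $b\ge0$. For the second, evaluate the maximum defining $h$ at $\max\{q,\epsilon c\}$, where $\epsilon=\min\{\frac12,\tau,\sqrt{\tau\lambda}\}$. The value is at least $qz-q^2/\lambda-\tau(2+\log(2/\epsilon))$, and $2+\log(2/\epsilon)\le L$. ∎

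**Lemma 2.** *The schedule has the following properties.*

*(a) $\|x\|_{(t)}\le F_t(x)$ for all $x$.*

*(b) At step $t$, each arc either has just been reset, or satisfies $\ell_a(r_a)|z_a(x)-r_a|\le2\gamma\tau$ for both $x=x_t$ and $x=y_t$.*

*(c) For every $x$,*
$$\sum_tF_t(x-x_t)\le\chi L\sum_t\|x-x_t\|_{(t)}+\frac16\sum_tF_t(d_t).$$

*Proof.* Every arc belongs to a live group with its current weight, so (a) follows from (1).

For (b), note that $y_t=x_t+\sigma(1-\sigma)d_{t-1}$. Thus, for $t>t_0$,
$$x_t-x_{t_0}\text{ and }y_t-x_{t_0}\text{ are combinations of }d_{t_0},\dots,d_{t-1}\text{ with coefficients in }[0,2\sigma].\tag{7}$$
The claim is immediate for arcs inspected or reset at step $t$. Any other arc passed an inspection at the step $t_0<t$ when its group was created, because a reset arc receives lifetime one. Both of its endpoint clocks are at most $\gamma\tau/2$. By (7), its weighted displacement from $x_{t_0}$ is at most $\gamma\tau$. This proves (b).

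For (c), take a group with lifetime $2^j$, created at $t_0$ and alive at $t$. Let $F$ be its part of the friction, and put $t'=t-2^j+1\le t_0$. By the choice of lifetime, $t'\ge0$ and all its arcs kept the same reference values during steps $t',\dots,t_0$.

By (1), $F\le\chi\|\cdot\|_{(l)}\le\chi F_l$ for $t'\le l\le t_0$. Also $F\le F_l$ for $t_0\le l\le t$. The triangle inequality gives
$$F(x-x_t)\le\chi\|x-x_{t'}\|_{(t')}+\chi\sigma\sum_{l=t'}^{t-1}F_l(d_l).$$
Sum over $t$ and over the at most $L$ lifetimes. Each $F_l(d_l)$ occurs at most $\sum_j2^j\le2J$ times, and $2J\chi\sigma\le1/6$. ∎

### A.4 Progress and Cost of a Phase

Put $\Phi^+=\sum_a(h_a\circ z_a+\tau L)+P$. By Lemma 1(c), all its terms are nonnegative on $Q$. Define the nonnegative quantity
$$\Psi=\frac1K\sum_t\Big[\Phi^+(x_{t+1})+P(y_t)+\sum_a\frac{\xi_{t,a}^2}{4\lambda_a}+\gamma F_t(d_t)+\frac{B_t}{4\sigma}+\frac{\|x_{t+1}-y_t\|_M^2}{\sigma}\Big].$$
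The next inequality controls both the progress of a phase and the work of the schedule.

**Lemma 3.** *For every $x\in Q$,*
$$\Psi+\frac12\sum_a\bar\xi_a|z_a(x)|\le4\beta g+3\big(R(x)+Y'(x)\big).$$

*Proof.* **Initial distance.** For $x\in Q$, use the weighted medians as centers in the definition of $M$. Deviations from them are at most one, so their squares are bounded by their absolute values. By (1),
$$\|x\|_M^2\le2\chi\rho N+\frac{2\chi A}{\tau}\sum_ap_a|z_a(x)|.$$
Apply this to $x$ and to $x_0$. Using (3), (4) and $R(x_0)\le g$, we get
$$2\sigma^2\|x-x_0\|_M^2\le2g+R(x)+Y(x).\tag{8}$$

**Error of the lazy gradient.** Let $\Lambda_t^\circ$ be the tangent of $\Phi$ at $y_t$. Its lazy counterpart is
$$\Lambda_t(x)=\sum_a\big[\xi_{t,a}z_a(x)-b_a(\xi_{t,a})\big]+Y_t(x)-P(y_t).$$
Arc $a$ contributes
$$B_a(z_a(y_t),r_a)+\big(h_a'(z_a(y_t))-\xi_{t,a}\big)\,z_a(w_{t+1}-y_t)$$
to $(\Lambda_t^\circ-\Lambda_t)(w_{t+1})$. This is zero for an arc that has just been reset.

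For any other arc, write $w_{t+1}-y_t=d_t+(x_t-y_t)$. By Lemmas 1(b) and 2(b), the contribution is at most $\tau+4\gamma\ell_a(r_a)|z_a(d_t)|+16\gamma^2\tau$. Lemma 2(a) now gives
$$\Lambda_t^\circ(w_{t+1})\le\Lambda_t(w_{t+1})+4\gamma F_t(d_t)+2\tau N^2.\tag{9}$$

**One step.** We have $\nabla^2\Phi\preceq2M$ and $\Lambda^\circ_t(x_t)\le\Phi(x_t)-B_t$. Hence
$$\Phi(x_{t+1})\le(1-\sigma)(\Phi(x_t)-B_t)+\sigma\Lambda_t^\circ(w_{t+1})+\|x_{t+1}-y_t\|_M^2.$$
Strong convexity of the objective in (5) gives
$$\begin{aligned}&\Lambda_t(w_{t+1})+6\gamma F_t(d_t)+2\sigma\|w_{t+1}-w_t\|_M^2+2\sigma\|x-w_{t+1}\|_M^2\\&\qquad\le\Lambda_t(x)+6\gamma F_t(x-x_t)+2\sigma\|x-w_t\|_M^2 .\end{aligned}$$
Combine these inequalities with (9), using $x_{t+1}-y_t=\sigma(w_{t+1}-w_t)$, and sum over $t$. Since $\Phi(x_0)\le g$ and $\Phi(x_K)\ge-\tau LN^2$, we obtain
$$\begin{aligned}&\sum_t\Big[\sigma\Phi(x_{t+1})+\tfrac12B_t+2\gamma\sigma F_t(d_t)+\|x_{t+1}-y_t\|_M^2\Big]\\&\quad\le g+\tau LN^2+2\sigma^2\|x-x_0\|_M^2+\sigma\sum_t\big[\Lambda_t(x)+6\gamma F_t(x-x_t)+2\tau N^2\big].\end{aligned}\tag{10}$$

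**Friction at the comparison point.** We use
$$|z_a(x-x_t)|\le|z_a(x)|+|r_a|+|r_a-z_a(x_t)|.$$
After multiplication by $\ell_a(r_a)$, the first two terms are bounded by Lemma 1(a). The last one is at most $\tau+4B_a(z_a(x_t),z_a(y_t))$. This follows from Lemma 1(b) if the arc has just been reset, and from Lemma 2(b) otherwise. Thus
$$\|x-x_t\|_{(t)}\le\sum_a\Big(\xi_{t,a}|z_a(x)|+\frac{\xi_{t,a}^2}{\lambda_a}\Big)+2\tau N^2+4B_t .$$

Insert this bound and Lemma 2(c) into (10). Use $6\gamma\chi L=1/16$ and $b_a(\xi)\ge\xi^2/(2\lambda_a)$. The resulting terms in $B_t$, $F_t(d_t)$, $\xi_{t,a}^2/\lambda_a$ and $P(y_t)$ can all be moved to the left. Dividing by $\sigma K=1/\beta$ yields
$$\Psi\le\beta g+2\beta\sigma^2\|x-x_0\|_M^2+5\tau LN^2+\sum_a\bar\xi_a\Big(z_a(x)+\tfrac12|z_a(x)|\Big)+\bar Y(x).$$
Finally, apply (8), the identity $5\tau LN^2=\beta g$, and the inequality $\xi(z+\frac12|z|)\le2cz_+-\frac12\xi|z|$, which holds for $0\le\xi\le c$. ∎

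*Proof of Proposition 2.* Dividing Lemma 3 by three gives (3) at level $g/2$. The new margins are $\delta_a'=\tau/(4\bar\xi_a)$. We now bound the left side of (2) in terms of $\Psi$.

Fix an arc and a step, omit the arc index, and let $q\in[0,c/2]$. Suppose first that $\xi_t\le c/2$. By (6) and $|z(y_t)-r|\le2\gamma\tau/\ell$,
$$z(y_t)+\frac\tau{2\xi_t}\le\frac{2\tau}{c-\xi_t}+\frac{\xi_t}\lambda+\sqrt{\frac\tau\lambda}.$$
Multiplying by $q$ gives
$$q\Big(z(y_t)+\frac\tau{2\xi_t}\Big)\le3\tau+\frac{q^2+\xi_t^2}{\lambda}.$$
If instead $\xi_t>c/2$, then $q\tau/(2\xi_t)\le\tau$, and Lemma 1(c) gives
$$qz(y_t)\le h(z(x_{t+1}))+\tau L+\lambda z(y_t-x_{t+1})^2+2q^2/\lambda.$$
In both cases, replacing $y_t$ by $\Pi y_t$ on the left costs at most $q^2/\lambda+\lambda z(\Pi y_t-y_t)^2$.

Sum over the arcs, average over the steps, and use convexity of $1/\xi$. For all $0\le q\le c/2$, this gives
$$\sum_aq_a\big(z_a(\bar x)+2\delta_a'\big)\le4\Psi+\beta g+3\sum_a\frac{q_a^2}{\lambda_a}.\tag{11}$$

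For $a\in C$ we have $1/\lambda_a\le12\delta_a/A+1/(\rho|C|)$. There are no parallel arcs, so $C$ contains at most $|C|^2$ arcs. Also $\sum_C|C|\le\chi N$ and $q_a\le1$. Therefore
$$3\sum_a\frac{q_a^2}{\lambda_a}\le\frac{36}{A}\sum_aq_a\delta_a+\frac{3\chi g}{A}\le\beta\sum_aq_a\delta_a+\beta g .$$

By (2), $\sum_aq_a(z_a(x_0)+\delta_a)\le g$. Add $\beta$ times this inequality to (11), so that the old margins cancel. Dividing by $1+\beta$ and maximizing over $q$, we get
$$\sum_ac_a\big(z_a(\hat x)+\delta_a'\big)_+\le8\Psi+6\beta g.\tag{12}$$

Let $m_u$ be the total negative mass of $\hat x$ at node $u$. The sign arcs give $n\sum_um_u\le R(\hat x)$. Passing to $x'$ changes each coordinate at $u$ by at most $2m_u$, and every vertex has at most $2N$ arcs. Hence
$$\sum_a|z_a(x'-\hat x)|\le4^{k+1}R(\hat x).$$
Together with (12), this shows that
$$\sum_ac_a\big(z_a(x')+\delta_a'\big)_+\le4^{k+3}(\Psi+\beta g).$$
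If (2) fails at level $g/2$, then $\Psi>7\beta g$. Lemma 3 then gives $R+Y'\ge\beta g$ on $Q$. ∎

*Proof of Proposition 3.* Lemma 3 at $x=x_0$ gives $\Psi\le4g$. Consequently,
$$\sigma\sum_tF_t(d_t)+\sum_tB_t=\tilde O(g)=\tilde O(\tau N^2).\tag{13}$$

A clock that fires at vertex $i$ of $C$ causes at most $\deg_C(i)$ resets. The final clock values, weighted by these degrees, sum to at most $2\sigma\sum_tF_t(d_t)$. By (13), the clocks cause $\tilde O(N^2)$ resets and $\tilde O(N^2)$ work in scanning incident arcs.

Next, suppose that an arc last reset at step $t'$ fails an inspection at step $t$. Write $\ell=\ell_a(z_a(y_{t'}))$. By (7), at least one of the following holds:
$$\ell\,|z_a(x_{t'}-y_{t'})|>\frac{\gamma\tau}2,\qquad 2\sigma\sum_{l=t'}^{t-1}\ell\,|z_a(d_l)|>\frac{\gamma\tau}2 .$$
In the first case, the arc contributes at least $\gamma^2\tau/16$ to $B_{t'}$. In the second, it contributes at least $\gamma\tau/4$ to $\sigma\sum_l\|d_l\|_{(l)}$. Different resets of the same arc use disjoint time intervals. By (13) and Lemma 2(a), there are $\tilde O(N^2)$ such resets.

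Between resets, the lifetime of an arc never decreases, and it doubles at least every second inspection until it reaches $J$. Each reset therefore causes $O(\log J)$ inspections at smaller lifetimes. An arc has $O(K/J)=\tilde O(1)$ inspections at lifetime $J$.

By (T1), clustering costs $\tilde O(1)$ per inspection or reset. The vector of coefficients of $\sum_a\xi_{t,a}z_a(\cdot)$ changes in two entries per reset. Medians and clocks cost $\tilde O(N)$ per step. ∎

### A.5 Cost of a Step

*Proof of Proposition 4.* **Projection.** To project $y$, we minimize
$$\|x-y\|_2^2+\sum_C\sum_{i\in C}e_{C,i}(x_i-y_i-\kappa_C)^2,\qquad e_{C,i}=1+\frac{2\lambda_C\deg_C(i)}\rho,$$
over $x\in\mathcal W$ and the centers $\kappa$. Since $\lambda_C\le\rho|C|$ and $\deg_C(i)\le2|C|$, we have $1\le e_{C,i}\le5|C|^2$.

For fixed $\kappa$, this splits into one problem of constant dimension for each node $u$. Each such problem involves at most $2^k\chi$ centers. Eliminating $x$ thus leaves a linear system in $\kappa$. Its matrix $H$ is the Gram matrix of $\tilde O(N)$ rows, each with $\tilde O(1)$ nonzeros. We claim that
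$$\frac1{\chi+1}\sum_C|C|\kappa_C^2\le\kappa^\top H\kappa\le5\sum_C|C|^3\kappa_C^2 .$$
Indeed, $\kappa^\top H\kappa$ is the minimum of $\|v\|_2^2+\sum_{C,i}e_{C,i}(v_i-\kappa_C)^2$ over vectors $v$ parallel to $\mathcal W$. Taking $v=0$ gives the upper bound. The lower bound follows from $v_i^2/\chi+(v_i-\kappa_C)^2\ge\kappa_C^2/(\chi+1)$. After diagonal rescaling, we may therefore assume
$$I\preceq H\preceq\tilde O(1)\,\mathrm{diag}(|C|^2).$$

Put $\zeta=2^{\sqrt{\log_2N}}$ and $j^*=\lceil\sqrt{\log_2N}\rceil$. For $0\le j\le j^*$, let
$$H_j=H+\zeta^{2j}I,\qquad \mathcal I_j=\{C:|C|>\zeta^j\}.$$
Then $|\mathcal I_j|\le\chi N/\zeta^j$ and $\mathcal I_{j^*}=\emptyset$.

For $\kappa$ supported outside $\mathcal I_j$, we have $\kappa^\top H\kappa\le\tilde O(\zeta^{2j})\|\kappa\|_2^2$. By the triangle inequality for the $H$-norm, $H_j$ is spectrally equivalent, within a factor $\tilde O(1)$, to the block matrix
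$$H_j[\mathcal I_j]\oplus\zeta^{2j}I,$$
where $H_j[\mathcal I_j]$ is the principal submatrix on $\mathcal I_j$.

Use (T3) to replace the first block by one with $\tilde O(N/\zeta^j)$ nonzeros, and call the result $\tilde H_j$. The original block has condition number $\tilde O(N^2)$. Each solve needed by (T3) therefore takes $\tilde O(N)$ Chebyshev iterations, and the preprocessing costs $\tilde O(N^2)$ in total.

The relative condition number of $\tilde H_j$ and $\tilde H_{j+1}$ is $\tilde O(\zeta^2)$. The same holds for their principal submatrices on $\mathcal I_j$. Thus $\tilde O(\zeta)$ Chebyshev iterations, preconditioned by a constant-factor inverse of $\tilde H_{j+1}[\mathcal I_j]$, define a symmetric constant-factor inverse of $\tilde H_j[\mathcal I_j]$. The time $T_j$ to apply it satisfies
$$T_j\le\tilde O(\zeta)\big(T_{j+1}+N/\zeta^j\big),\qquad T_{j^*}=0.$$
Hence $T_0\le N\zeta(\log N)^{O(j^*)}=N^{1+o(1)}$. Since $H\preceq H_0\preceq2H$, a further $\tilde O(1)$ preconditioned iterations solve the system in $H$ to inverse polynomial accuracy.

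**Step (5).** Introduce a variable for every center in $F_t$ and in $M$, and add a ground vertex of potential zero. The objective becomes a sum of $\tilde O(N)$ convex functions of potential differences. Each is a shifted absolute value, a shifted square, or, on an edge to the ground, a strongly convex quadratic restricted to $[0,1]$.

The Fenchel dual is a minimum-cost circulation problem whose edge costs are the conjugates of these functions. They are piecewise quadratic with $O(1)$ pieces, and an optimal circulation is polynomially bounded. So (T2) applies. Each coordinate of $w_{t+1}$ is the derivative of the conjugate cost on its ground edge. By strong convexity, inverse polynomial error in the dual value gives inverse polynomial error in $w_{t+1}$. ∎

**Precision.** The values $h_a'(r_a)$ and $\ell_a(r_a)$ are computed from (6) by bisection. The computed projection lies exactly in $\mathcal W$. We project the computed slope of $Y_t$, node by node, onto the orthogonal complement of the direction space of $\mathcal W$, so that $Y_t$ is exactly a multiplier.

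The proofs above sum inequalities for individual steps, evaluated at the computed iterates. All quantities in them have polynomially bounded sensitivity to the errors of that step. A sufficiently small inverse polynomial accuracy therefore adds at most $\tau$ to the averaged inequalities. This fits within the slack of the term $5\tau LN^2$ in the proof of Lemma 3 and of the term $\beta g$ in (11).

### A.6 The Main Results

*Proof of Theorem 1.* By Propositions 3 and 4, a phase takes time
$$\tilde O(N^2)+KN^{1+o(1)}\le n^{2+o(1)}/\eta.$$
Step 2 of Algorithm 1 runs $O(\log n)$ phases. If it reaches a state with $g\le\eta'$, then Proposition 1(a) gives a duality gap of at most $2\cdot4^k\eta'=\eta$.

Otherwise, Proposition 2 provides a state of level $g>\eta'$ and a multiplier with $R+Y'\ge\beta g$ on $Q$. By the minimax theorem,
$$\min_{x\in Q}\big(R(x)+Y'(x)\big)=\max_{0\le\xi\le c}\ \min_{x\in Q}\Big[\sum_a\xi_az_a(x)+Y'(x)\Big].$$
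The right side is a circulation problem with piecewise-linear costs, on the residual network with a ground vertex added. By (T2), in time $n^{2+o(1)}$ we find $\xi$ of value at least $\beta g/2$. Since $Y'$ vanishes on $X$, Proposition 1(b) raises $D$ by at least $\beta g/2$.

Before this update, the distance of $D$ from the LP optimum was at most $2\cdot4^kg$, by Proposition 1(a) and (2). The update therefore removes at least a fraction $\beta/4^{k+1}$ of that distance. Initially the distance is at most $|\mathcal E|$, and MPLP++ iterations never increase it. Each update also gains more than $\beta\eta'/2$. Hence there are $O(\log n)$ updates. A union bound over the polynomially many randomized calls completes the proof. ∎

*Proof of Corollary 1.* Divide all costs by $U$ and apply Theorem 1 with $\eta=1/(2U)$. The optimal energy is an integer in the interval $[UD(\phi),\,UD(\phi)+\frac12]$, so it equals $\lceil UD(\phi)\rceil$. ∎
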